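\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\half}{\tfrac12}
\newcommand{\calT}{\mathcal T}

\begin{document}

\title{A Short Proof of Hardness for Agnostically Learning\\ Low-Degree Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diakonikolas, O'Donnell, Servedio and Wu proved two hardness theorems about fitting a low-degree polynomial threshold function (PTF) to labeled examples, one of them under the Unique Games Conjecture. We give a short proof of the following statement, which contains both and was first established by Bhattacharyya, Ghoshal and Saket.
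\begin{itemize}
\item For all constants $d\geq 1$ and $\eps>0$, it is $\NP$-hard to distinguish sets of examples on which some halfspace has agreement at least $1-\eps$ from sets on which every degree-$d$ PTF has agreement below $\half+\eps$.
\end{itemize}
The reduction is deterministic. Its analysis quotes only two results: the basic PCP theorem, in the form of some constant gap for Max-Cut, and the Schwartz--Zippel lemma. A one-paragraph symmetry argument takes us from degree $1$ to degree $d$. Parallel repetition, folding, Gaussian analysis and discretization are not needed.
\end{abstract}

\section{Introduction}

A \emph{degree-$d$ polynomial threshold function} (PTF) labels each point $x\in\R^n$ by $\sign(p(x))$, where $p$ is a real polynomial of degree at most $d$. When $d=1$ it is called a \emph{halfspace}. The \emph{agreement} of a PTF with a finite set of examples in $\R^n\times\{-1,1\}$ is the fraction of them that it labels correctly.

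For constant $d$, linear programming finds a degree-$d$ PTF with agreement $1$ whenever one exists. An agnostic learner must also cope with data in which a few labels have been corrupted, and then it is hard even to improve on the agreement $\half$ that a constant function achieves. The known proofs of this fact are long. The purpose of this paper is to give an elementary one.

\medskip\noindent{\bf Related Work.}
For halfspaces, the optimal gap of $1-\eps$ versus $\half+\eps$ is due to Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP09} and to Guruswami and Raghavendra~\cite{GR09}. Diakonikolas, O'Donnell, Servedio and Wu~\cite{DOSW11} obtained the same gap for learning degree-$d$ PTFs by degree-$d$ PTFs, assuming the Unique Games Conjecture, and unconditionally for learning halfspaces by degree-$2$ PTFs. The two results use different Gaussian dictator tests. The first is analyzed through the Carbery--Wright inequality and the second through inequalities at many scales, combined with folding. Both must then be discretized. (A proof of the Unique Games Conjecture has recently been announced~\cite{OAI26}; we do not use it.)

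Bhattacharyya, Ghoshal and Saket~\cite{BGS18} answered a question of~\cite{DOSW11} by proving the common generalization stated below. Theirs is the only earlier proof of it that we know. It reduces from Smooth Label Cover and uses folding, correlated Gaussians, Hermite expansions, the Carbery--Wright inequality, and a structural lemma on polynomials divisible by a sum of variables.

Several of our ingredients come from earlier work. Encoding an equation by two nearby points with opposite labels is common to the papers above. The plan of passing from Max-Cut to real linear equations, and amplifying the gap by tensor products and linear combinations, was used for halfspaces in~\cite{FGKP09}, building on~\cite{ABSS97,FR06}. Taking many more independent samples than the degree is an idea of~\cite{BGS18}. Over $\mathbb F_2$, Khot used sums of independent samples from a hard coding instance to defeat low-degree polynomials (see~\cite[Appendix~B]{BGGS16}). Our contribution is the soundness analysis for degree $d$, and above all Claim~\ref{claim:sampling}. The counting step in that claim is the sampling argument familiar from geometric optimization~\cite{Cla95,GW01}, applied here to the largest derivative of a polynomial.

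\medskip\noindent{\bf Main Results.}
We give a new proof of the following theorem.

\begin{theorem}\label{thm:main}
Fix an integer $d\geq1$ and a real $\eps>0$. Given a finite set of examples in $\Q^n\times\{-1,1\}$, it is $\NP$-hard, under deterministic polynomial-time reductions, to distinguish between these two cases:
\begin{itemize}
\item some halfspace has agreement at least $1-\eps$;
\item every degree-$d$ PTF has agreement less than $\half+\eps$.
\end{itemize}
\end{theorem}

An algorithm that finds a degree-$d$ PTF with agreement $\half+\eps$ in the first case would distinguish the two cases, so this search problem is $\NP$-hard as well. For $d=2$ this is Theorem~1.2 of~\cite{DOSW11}. Since a halfspace is a degree-$d$ PTF, it also gives Theorem~1.1 of~\cite{DOSW11}, assuming only $\mathrm P\neq\NP$.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} states the hardness result from which we start, and Section~\ref{sec:overview} explains the idea informally. The whole proof is in Section~\ref{sec:proof}.

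\medskip\noindent{\bf Notational Preliminaries:}
Let $[K]=\{1,\dots,K\}$ and $\sign(0)=1$. A \emph{linear form} has no constant term. For a finite multiset $A$, the notation $a\sim A$ means that $a$ is drawn uniformly, counting multiplicities. The derivative in direction $v$ is $\partial_v=\sum_i v_i\,\partial/\partial x_i$; it is linear in $v$. For a polynomial $q$, let $\|q\|$ be the largest absolute value at the origin of a partial derivative of $q$ of any order, including order zero. By Taylor's formula this is a norm.

\section{Complexity-theoretic preliminaries}\label{sec:pre}

Our graphs have at least one edge and no loops; parallel edges are allowed. Let $\opt(G)$ be the largest fraction of the edges of $G$ that cross a single cut. The PCP theorem~\cite{AS98,ALMSS98}, together with the standard reduction to Max-Cut~\cite{PY91}, gives the following.

\begin{theorem}\label{thm:maxcut}
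There are constants $0<s<c<1$ for which it is $\NP$-hard to distinguish graphs with $\opt(G)\geq c$ from graphs with $\opt(G)\leq s$.
\end{theorem}

The size of the gap $c-s$ will not matter.

\section{Overview of the argument}\label{sec:overview}

From a graph we build a multiset $A$ of vectors and one further vector $\omega$. A large cut will give the pair $(A,\omega)$ the first of the following properties, and the absence of a large cut will give it the second.

\begin{definition}\label{def:gap}
Let $A$ be a finite nonempty multiset in $\R^n$ and let $\omega\in\R^n$ be nonzero.
\begin{itemize}
\item $(A,\omega)$ is \emph{$\alpha$-sparse} if some linear form $w$ with $w(\omega)>0$ satisfies
\[\Pr_{a\sim A}[w(a)\neq0]\leq\alpha.\]
\item $(A,\omega)$ is \emph{$\beta$-dense} if every linear form $w$ with $w(\omega)\neq0$ satisfies
\[\Pr_{a\sim A}\big[\,|w(a)|>|w(\omega)|\,\big]\geq\beta.\]
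\end{itemize}
\end{definition}

Max-Cut directly yields some constants $\alpha<\beta$, and tensor powers make $\beta/\alpha$ as large as we wish. We can therefore choose $m$ with $1/\beta\ll m\ll1/\alpha$. To generate an example, take a random combination $r$ of $m$ samples $a_1,\dots,a_m\sim A$, and give the point $r+b\delta\omega$ the label $b=\pm1$, where $\delta>0$ is small. In the sparse case $w$ usually vanishes on all the samples, and then $\sign(w)$ recovers $b$.

Now consider the dense case, and first a halfspace $\sign(\theta+w(x))$. If $w(\omega)=0$, its value does not depend on $b$. Otherwise some sample is likely to satisfy $|w(a_i)|>|w(\omega)|$, and the random multiple of $a_i$ in $r$ drowns out the term $b\delta\omega$.

For a polynomial $p$ of degree $d$, we look at its largest derivative at the origin along the directions $\omega,a_1,\dots,a_m$. If that derivative does not use $\omega$, the term $b\delta\omega$ is again drowned out. If it does use $\omega$, then, being linear in each direction, it increases with probability at least $\beta$ when one occurrence of $\omega$ is replaced by a fresh sample. But a derivative uses at most $d$ samples, so by symmetry a fresh sample sets a new record with probability at most $d/(m+1)$. Hence $\omega$ is needed with probability at most $d/(\beta(m+1))$, which is small.

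\section{Hardness of learning noisy halfspaces with degree-$d$ PTF hypotheses: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The test}\label{sec:test}

Fix a pair $(A,\omega)$ and positive integers $m$ and $K$. Let $\delta=\delta(d,m,K)>0$ be the constant supplied by Claim~\ref{claim:grid} below. It does not depend on $A$, $\omega$ or $n$.

\begin{center}
\fbox{\parbox{0.85\linewidth}{
\begin{center}\textbf{$\calT$: Test for degree-$d$ PTFs}\end{center}
{\bf Input:} A polynomial $p:\R^n\to\R$ of degree at most $d$.
\begin{enumerate}
\item Independently draw $a_1,\dots,a_m\sim A$, a uniform $z\in[K]^m$, and a uniform $b\in\{-1,1\}$.
\item Put $r=z_1a_1+\dots+z_ma_m$ and $y=r+b\delta\omega$.
\item Accept when $\sign(p)$ labels the example $(y,b)$ correctly.
\end{enumerate}}}
\end{center}

\begin{lemma}[Completeness]\label{lem:test-c}
If $(A,\omega)$ is $\alpha$-sparse, then some linear form passes $\calT$ with probability at least $1-m\alpha$.
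\end{lemma}

\begin{proof}
Take $w$ from Definition~\ref{def:gap}. With probability at least $1-m\alpha$ it vanishes on all of $a_1,\dots,a_m$, and then $w(y)=b\delta w(\omega)$ has sign $b$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:test-s}
Let $(A,\omega)$ be $\beta$-dense with $\beta>0$, let $p$ have degree at most $d$, and put
\[\eta=\frac{d}{\beta(m+1)}+\frac dK.\]
With probability at least $1-\eta$ over $r$, the function $\sign(p)$ is constant on the segment $\{r+\tau\omega:|\tau|\leq\delta\}$. Consequently $p$ passes $\calT$ with probability at most $\half+\frac\eta2$.
\end{lemma}

\begin{proof}
For vectors $v_1,\dots,v_k\in\R^n$ define
\[
M(v_1,\dots,v_k)=\max\big\{\,|\partial_{v_{i_1}}\cdots\partial_{v_{i_j}}p(0)|\ :\ 0\leq j\leq d,\ \ i_1,\dots,i_j\in[k]\,\big\}.
\]
Indices may repeat, and the term with $j=0$ is $|p(0)|$. The function $M$ is symmetric in its arguments and cannot increase when an argument is deleted.

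\begin{claim}\label{claim:sampling}
$\displaystyle \Pr\big[M(\omega,a_1,\dots,a_m)>M(a_1,\dots,a_m)\big]\leq\frac{d}{\beta(m+1)}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:sampling}]
Denote the event by $B$, and draw one more independent sample $a_{m+1}\sim A$. Call an index $i\in[m+1]$ \emph{essential} if deleting the argument $a_i$ strictly decreases $M(\omega,a_1,\dots,a_{m+1})$. Any one term attaining this maximum uses at most $d$ indices, and the indices that it does not use are not essential. So at most $d$ indices are essential, and by symmetry
\[\Pr[m+1\text{ is essential}]\leq\frac d{m+1}.\]
Now fix $a_1,\dots,a_m$ for which $B$ holds. A term attaining $M(\omega,a_1,\dots,a_m)$ is then nonzero and uses $\omega$. Since derivatives commute, it equals $|w(\omega)|$ for a linear form
\[
w(v)=\partial_v\,\partial_{u_2}\cdots\partial_{u_j}p(0),\qquad 1\leq j\leq d,\quad u_2,\dots,u_j\in\{\omega,a_1,\dots,a_m\},
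\]
which does not depend on $a_{m+1}$. By density, with probability at least $\beta$ over $a_{m+1}$,
\[
M(\omega,a_1,\dots,a_{m+1})\geq|w(a_{m+1})|>|w(\omega)|=M(\omega,a_1,\dots,a_m),
\]
so that $m+1$ is essential. Therefore $\beta\Pr[B]\leq d/(m+1)$.
\end{proof}

The second claim says that the Schwartz--Zippel bound survives a small perturbation. It concerns polynomials $q(\tau,z)$ in the $m+1$ variables $\tau,z_1,\dots,z_m$, and makes no reference to the test.

\begin{claim}\label{claim:grid}
There is a rational $\delta=\delta(d,m,K)>0$ with the following property. Let $q(\tau,z)$ be a nonzero polynomial of degree at most $d$ with $\|q\|=\|q(0,\cdot)\|$. Then $q(\cdot,z)$ has a zero in $[-\delta,\delta]$ for at most a $d/K$ fraction of the points $z\in[K]^m$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:grid}]
Suppose that $\delta=1/j$ fails for every positive integer $j$. Take a counterexample $q_j$, scaled so that $\|q_j\|=\|q_j(0,\cdot)\|=1$, and let $Z_j$ be the set of $z\in[K]^m$ for which $q_j(\cdot,z)$ has a zero in $[-1/j,1/j]$. The $q_j$ lie on the unit sphere of a finite-dimensional space, and $[K]^m$ has finitely many subsets. So along a subsequence the $q_j$ converge to a polynomial $q$, and the $Z_j$ all equal one set $Z$ of density greater than $d/K$. By continuity $q(0,z)=0$ for all $z\in Z$, while $\|q(0,\cdot)\|=1$. This contradicts the Schwartz--Zippel lemma (Theorem~\ref{thm:sz}).
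\end{proof}

To combine the claims, fix $a_1,\dots,a_m$ for which $B$ fails and let
\[q(\tau,z)=p(\tau\omega+z_1a_1+\dots+z_ma_m).\]
By the chain rule, differentiating $q$ in $\tau$ or in $z_i$ amounts to applying $\partial_\omega$ or $\partial_{a_i}$ to $p$. Hence
\[
\|q\|=M(\omega,a_1,\dots,a_m)=M(a_1,\dots,a_m)=\|q(0,\cdot)\|.
\]
If $q$ is the zero polynomial, then $\sign(p)$ is constant on the segment for every $z$. Otherwise Claim~\ref{claim:grid} shows that, for all but a $d/K$ fraction of $z$, the polynomial $p$ has no zero on the segment and so has constant sign there. Adding $\Pr[B]$ gives the first assertion of the lemma.

When the sign is constant on the segment, $p$ passes for exactly one of the two values of $b$. So it passes with probability at most $\half(1-\eta)+\eta=\half+\frac\eta2$.
\end{proof}

\subsection{Hardness reduction from Max-Cut}\label{sec:red}

Let $c$ and $s$ be as in Theorem~\ref{thm:maxcut}, and let $t$ be a positive integer.

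\begin{center}
\fbox{\parbox{0.85\linewidth}{
\begin{center}\textbf{Reduction from Max-Cut}\end{center}
{\bf Input:} A graph $G=([N],E)$.
\begin{enumerate}
\item Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. For each edge $\{u,v\}$, put into the multiset $A_1$ the two vectors
\[2N(e_u-e_v-e_0)\qquad\text{and}\qquad 2N(e_v-e_u-e_0).\]
\item In dimension $n=(N+1)^t$, form the vector $\omega_t=e_0^{\otimes t}$ and the multiset $A_t=\{a_1\otimes\dots\otimes a_t : a_1,\dots,a_t\in A_1\}$.
\item For every outcome of the random choices made by $\calT$ with the pair $(A_t,\omega_t)$, output the example $(y,b)$.
\end{enumerate}}}
\end{center}

\begin{lemma}[Completeness]\label{lem:red-c}
If $\opt(G)\geq c$, then $(A_t,\omega_t)$ is $(1-c/2)^t$-sparse.
\end{lemma}

\begin{proof}
Let $w(e_0)=1$, and let $w(e_u)\in\{0,1\}$ indicate the side of $u$ in a maximum cut. Then $w$ vanishes on one of the two vectors of each cut edge, so it is nonzero on at most a $1-c/2$ fraction of $A_1$. The linear form $w^{\otimes t}$ takes the value $1$ at $\omega_t$ and the value $w(a_1)\cdots w(a_t)$ at $a_1\otimes\dots\otimes a_t$. It is therefore nonzero on at most a $(1-c/2)^t$ fraction of $A_t$.
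\end{proof}

\begin{lemma}[Soundness]\label{lem:red-s}
If $\opt(G)\leq s$, then $(A_t,\omega_t)$ is $(1-s/2)^t$-dense.
\end{lemma}

\begin{proof}
Let $w$ be a linear form with $w(\omega_t)\neq0$. First suppose that $t=1$, and scale $w$ so that $w(e_0)=1$. Call an edge $\{u,v\}$ \emph{tight} if $w(e_u)-w(e_v)$ is within $1/(2N)$ of $1$ or of $-1$. A tight edge contributes one vector $a\in A_1$ with $|w(a)|\leq1$, and any other edge contributes none.

The tight edges contain no odd cycle. Indeed, a cycle has length at most $N$, so around an odd cycle of tight edges the differences $w(e_u)-w(e_v)$ would sum to within $\half$ of an odd integer, whereas they sum to zero. Thus the tight edges all cross one cut, and there are at most $s|E|$ of them. As $|A_1|=2|E|$, this proves the case $t=1$.

For $t>1$, draw $a\sim A_1$ and $a'\sim A_{t-1}$ independently, so that $a\otimes a'\sim A_t$. Consider the inequalities
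\[
|w(e_0\otimes\omega_{t-1})|\ <\ |w(a\otimes\omega_{t-1})|\ <\ |w(a\otimes a')|.
\]
The first holds with probability at least $1-s/2$, by the case $t=1$ applied to $x\mapsto w(x\otimes\omega_{t-1})$. For each $a$ that satisfies it, the second holds with probability at least $(1-s/2)^{t-1}$, by induction applied to $x\mapsto w(a\otimes x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps<1$. Write $\alpha=(1-c/2)^t$ and $\beta=(1-s/2)^t$. Since $s<c$, we can choose $t$ so that $\alpha/\beta\leq\eps^2/d$. Put $m=\lfloor\eps/\alpha\rfloor\geq1$ and $K=\lceil d/\eps\rceil$.

The agreement of $\sign(p)$ with the output is exactly the probability that $p$ passes $\calT$. If $\opt(G)\geq c$, Lemmas~\ref{lem:red-c} and~\ref{lem:test-c} give a halfspace with agreement at least $1-m\alpha\geq1-\eps$. If $\opt(G)\leq s$, Lemmas~\ref{lem:red-s} and~\ref{lem:test-s} apply with
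\[
\eta=\frac d{\beta(m+1)}+\frac dK<\frac{d\alpha}{\beta\eps}+\eps\leq2\eps,
\]
so every degree-$d$ PTF has agreement less than $\half+\eps$.

The numbers $t$, $m$, $K$ and $\delta$ depend only on $d$ and $\eps$, and are built into the reduction. The output consists of $L=2K^m(2|E|)^{tm}$ examples in dimension $(N+1)^t$, whose coordinates are rationals with $O(\log N)$ bits. It can thus be written down in deterministic polynomial time, and Theorem~\ref{thm:maxcut} completes the proof.
\end{proof}

\begin{remark}
{\rm By Lemma~\ref{lem:test-s} and a union bound, any Boolean function of $\ell$ degree-$d$ PTFs is constant on the segment with probability at least $1-\ell\eta$. Its agreement is therefore below $\half+\ell\eps$ when $\opt(G)\leq s$. This recovers the extension in~\cite{BGS18} to functions of constantly many PTFs.}
\end{remark}

\subsection{A technical point: Repeated examples}

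The output above is a list, in which a point may occur more than once. To obtain a set of distinct points, go through the $L$ examples in order. In each, replace $\delta$ by one of $\delta,\delta/2,\dots,\delta/L$, chosen so that the new point differs from all earlier ones. This is possible because $\omega\neq0$. Both bounds are unchanged: completeness used only that the multiple of $\omega$ has sign $b$, and soundness only that the point lies on the segment of Lemma~\ref{lem:test-s}.

\section{Conclusion}

A gap for linear forms, in the sense of Definition~\ref{def:gap}, already gives optimal hardness against PTFs of every constant degree. The degree matters only through the size of the grid, the choice of $\delta$, and the requirement $\beta/\alpha\geq d/\eps^2$.

We have kept $d$ and $\eps$ constant, as in the theorems of~\cite{DOSW11,BGS18}. A side remark in~\cite{DOSW11} allows slowly growing $d$ in the reduction from Unique Games, and we make no claim about that range. Reaching it by the present method would call for an explicit bound in Claim~\ref{claim:grid} and a construction whose size has an exponent independent of $d$.

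\appendix
\section*{Appendix}
\section{Probability inequalities}

The one inequality that we quote is the Schwartz--Zippel lemma.

\begin{theorem}[\cite{Sch80,Zip79}]\label{thm:sz}
A nonzero real polynomial of total degree at most $d$ in $m$ variables vanishes on at most a $d/K$ fraction of $[K]^m$.
\end{theorem}

\end{document}
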